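\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{corollary}
\declaretheorem{proposition}
\declaretheorem[style=definition]{definition}
\newtheorem{alemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\Mt}{\widetilde{\mathcal{M}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\mpp}{\mathcal{M}_{\mathrm{PP}}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\Gauss}{\mathrm{Gauss}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\,\mathrm{d}}
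\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\rmin}{R_{\min}}
\newcommand{\wt}{\widetilde}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}\ \,}

\title{Mechanism Comparison across All Participation Schemes\\ in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private (DP) mechanisms are usually compared in isolation, but they are deployed over many steps, of which only a random subset sees any given record.
We determine when a comparison survives this deployment.
We consider all \emph{participation schemes}: the subset may have any distribution, while the noise is independent across steps.
For the replacement of a mechanism $\M$ by a mechanism $\Mt$, we prove two criteria, each necessary and sufficient up to an arbitrarily small additional subsampling of $\Mt$.
First, let $\Mt$ satisfy pure DP, or a weaker tail condition.
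Then one fixed pure DP release restores exact Blackwell dominance \emph{in all schemes at once} if and only if the R\'enyi divergences of the two mechanisms are ordered at every sampling rate.
Every $(\eps,\delta)$-guarantee then transfers as $(\eps+c,\delta)$, with $c$ independent of the scheme, its length and $\delta$.
Second, let $\Mt$ have finite $\chi^2$-divergence.
Then the replacement can turn almost perfect privacy into almost blatant non-privacy if and only if $\Mt$ has the larger Kullback--Leibler divergence at some sampling rate.
This can happen even if the one-step regret is arbitrarily small and $\Mt$ is universally more private after sufficiently many compositions.
\end{abstract}

\section{Introduction}
An analyst who builds a private learning system has to choose between mechanisms whose guarantees often cannot be ranked.
If the privacy profile of $\Mt$ lies below that of $\M$, Blackwell's theorem shows that $\Mt$ is a post-processing of $\M$, and the choice is clear.
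For profiles which cross, \citet{kaissis2024} proposed the $\Delta$-divergence, the largest drop in an adversary's Bayes error caused by switching from $\M$ to $\Mt$.
They also asked whether a universal ranking emerges under composition, and which properties of the mechanisms decide it.

Composition is only one part of how a mechanism is used.
DP-SGD \citep{abadi2016} includes a record in each step independently.
Random allocation places it in exactly one step per epoch \citep{chua2025,feldman2025}.
Ensembles and federated systems first sample who takes part in a run, and then sample again within the run.
In the last two cases the privacy loss is not a sum of independent per-step terms, and the limit theorems behind existing comparisons do not apply.

We therefore ask: \emph{if $\M$ is replaced by $\Mt$ inside a system, how much privacy can be lost, whatever the system's sampling scheme?}
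The answer cannot be read from the size of the $\Delta$-divergence, nor from the ranking under composition.
It can be read from the behaviour of the two mechanisms in \emph{one subsampled step}, as the sampling rate varies.

\mypar{Contributions}
Our results concern schemes with an arbitrary participation distribution and independent noise.
Both characterisations below allow $\Mt$ to be subsampled at an additional rate $\theta<1$, which may be arbitrarily close to $1$.

Theorem~\ref{thm:catalyst} characterises when the replacement has a \emph{one-time cost}.
Under a tail condition which holds whenever $\Mt$ is pure DP, this is the case exactly when the subsampled R\'enyi divergences are ordered at every rate.
Independent Poisson sampling is thus a complete test for all other schemes.
For pure DP $\Mt$, it follows that Blackwell dominance emerges after a number of Poisson steps which does not depend on the rest of the system (Corollary~\ref{cor:emergent}).

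Theorem~\ref{thm:kl} characterises when the replacement can cause a \emph{total loss} of privacy.
For $\Mt$ with finite $\chi^2$-divergence, this is decided by one curve, the Kullback--Leibler (KL) divergence as a function of the sampling rate.
Two nested levels of Poisson sampling suffice to cause the loss.
As a consequence, on mechanisms with finite KL divergence, every privacy summary which is uniformly continuous in $\Delta$ and has exact composition and subsampling rules is either constant or lossless (Corollary~\ref{cor:summary}).

\mypar{Related Work}
The comparison of experiments goes back to \citet{blackwell1953} and underlies $f$-DP \citep{dong2022}.
The $\Delta$-divergence of \citet{kaissis2024} has since been used to assess privacy reports \citep{gomez2025}.
The closest results to ours are those of \citet{mu2021}, who proved that, for generic bounded experiments, dominance between large i.i.d.\ samples is equivalent to an ordering of R\'enyi divergences.
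Dominance with the help of an auxiliary object, a \emph{catalyst}, originates in quantum information \citep{jonathan1999} and is also governed by R\'enyi divergences \citep{klimesh2007,turgut2007,farooq2024}.
These works treat product experiments.
Proposition~\ref{prop:reversal} shows that their criterion is insufficient once sampling is allowed.

Tight analyses of correlated participation have focused on particular schemes \citep{feldman2025,vandijk2026}.
R\'enyi DP bounds are more portable, but even their optimal conversion to $f$-DP is lossy \citep{zhu2022,riess2026}.
In Theorem~\ref{thm:catalyst}, R\'enyi divergences appear only in the criterion, and the conclusion compares exact profiles.

We borrow several ideas.
Replacing one coordinate at a time is the standard way to tensorise the less-noisy order of channels \citep{korner1977,polyanskiy2017}, and our KL criterion is a one-sided version of that order.
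Wide log-concave noise serves as a catalyst for a single pair of random variables in \citet{mu2024}; we need one catalyst for a continuum of pairs, which degenerate as the rate tends to zero.
Our amplification argument uses the truncation familiar from soft covering \citep{wyner1975} and the random energy model \citep{derrida1981}.
The matching bound uses fractional moments, as in the study of hierarchical pinning models \citep{giacomin2010}.

\mypar{Notation and Background}
We identify a mechanism $\M:(P,Q)$ with a dominating pair \citep{zhu2022}, where $P$ describes the absence of the record and $Q$ its presence.
The two distributions are mutually absolutely continuous, and we do not symmetrise the pair.
We write $L=\mathrm{d}Q/\mathrm{d}P$ and take expectations under $P$.
The privacy profile and the Bayes error function are
\[
\delta(\eps)=\E(L-\re^{\eps})_+\quad(\eps\in\R),\qquad
\rmin(\pi)=\E\min\{\pi,(1-\pi)L\}\quad(\pi\in[0,1]).
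\]
Quantities belonging to $\Mt$ carry a tilde.
Blackwell dominance $\M\succeq\Mt$ means $\delta\ge\wt\delta$ on $\R$, or equivalently $\rmin\le\wt R_{\min}$, so that $\Mt$ is the more private mechanism.
Mechanisms with the same profile are regarded as equal.
We have $\Delta(\M\|\Mt)=\max_\pi(\rmin-\wt R_{\min})\in[0,\frac12]$, and $\Delta^{\leftrightarrow}=\|\rmin-\wt R_{\min}\|_\infty$ is a metric.

The membership inference advantage is $\Adv(\M)=\delta(0)$, and $\chi^2=\E(L-1)^2$.
An $(\eps,\delta)$-DP guarantee always refers to both orders of the pair.
A mechanism is \emph{pure} if $\log L$ is bounded, and $\mpp$ is the perfectly private mechanism, with $L=1$.
Composition is denoted by $\otimes$.
Subsampling at rate $p$ gives $\M_p:(P,(1-p)P+pQ)$, with likelihood ratio $L_p=1-p+pL$.
Finally, $\M\ge_{\mathrm R}\Mt$ means that the R\'enyi divergences satisfy $\mathsf D_t(Q\|P)\ge\mathsf D_t(\wt Q\|\wt P)$ and $\mathsf D_t(P\|Q)\ge\mathsf D_t(\wt P\|\wt Q)$ for all $t\in(0,\infty)$.
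Appendix~\ref{app:background} states the known results we use, and Appendix~\ref{app:proofs} contains all proofs.

\section{A Bayesian Interpretation of Participation Schemes}

\begin{definition}
A \emph{participation scheme} $\Sc$ consists of $n$ steps and a random subset $I\subseteq\{1,\dots,n\}$ with an arbitrary distribution.
Each step either holds a fixed mechanism or is left open.
After inserting $\M$ into every open step, let $(P_i,Q_i)$ be the pair in step $i$.
The resulting mechanism $\Sc[\M]$ is the pair
\[
\bigotimes_{i=1}^n P_i,\qquad
\E_I\Big[\bigotimes_{i\in I}Q_i\otimes\bigotimes_{i\notin I}P_i\Big],
\qquad\text{with likelihood ratio}\quad Z=\E_I\prod_{i\in I}L_i .
\]
The \emph{worst-case regret over schemes} is $\Delta^{*}(\M\|\Mt)=\sup_{\Sc}\Delta(\Sc[\M]\,\|\,\Sc[\Mt])$.
\end{definition}

Here $I$ is the hidden set of steps which see the record.
The definition covers composition, Poisson sampling with any schedule of rates, random allocation, sampling with a minimum separation, and every nesting of these.
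Such pairs also appear in combinatorial testing \citep{addario2010}.
Appendix~\ref{app:background} recalls why they bound adaptive algorithms.

Consider an adversary who has seen all outputs except the $i$-th.
Assuming that the record is present, this adversary assigns some posterior probability $p$ to the event $i\in I$.
The remaining output is then exactly one release of $\M_p$.
The scheme influences which values of $p$ occur, but it cannot present the adversary with any other kind of experiment.

\begin{restatable}{lemma}{replacement}\label{lem:replacement}
Let $Z,\wt Z$ be the likelihood ratios of $\Sc[\M],\Sc[\Mt]$ for any scheme $\Sc$.
\begin{enumerate}
\item If a mechanism $\K$ satisfies $\M_p\otimes\K\succeq\Mt_p\otimes\K$ for all $p\in(0,1]$, then $\Sc[\M]\otimes\K\succeq\Sc[\Mt]\otimes\K$.
\item If $t\in(0,1)$ satisfies $\E L_p^t\le\E\wt L_p^t$ for all $p\in(0,1]$, then $\E Z^t\le\E\wt Z^t$.
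\end{enumerate}
\end{restatable}

The task is thus to find one $\K$, or one $t$, which serves all rates.
To this end, we measure the adversary's gain over guessing at prior odds $y=\pi/(1-\pi)$ by
\[
\Psi(y)=(1+y)\big(\min\{\pi,1-\pi\}-\rmin(\pi)\big)=\E(L-y)_+-(1-y)_+ ,
\]
and form the weighted averages
\begin{equation}\label{eq:gamma}
\Gamma(p,t)=\int_0^\infty(1-p+py)^{t-2}\,\Psi(y)\rd y,\qquad p\in[0,1],\ t\in\R .
\end{equation}
For $p>0$, the relation $\M_p\ge_{\mathrm R}\Mt_p$ is equivalent to $\Gamma(p,\cdot)\ge\wt\Gamma(p,\cdot)$; see Appendix~\ref{app:background}.
\citet{kaissis2024} suggested weighting Bayes errors by a hyper-prior of the defender's choice.
The next sections show that sampling and composition single out the weights in \eqref{eq:gamma}.

\section{Blackwell Comparisons across Schemes}

\subsection{Dominance at a One-Time Cost}
We say that $(\M,\Mt)$ satisfies the \emph{tail condition} if the R\'enyi divergences of $\Mt$ of all orders $t\in(0,\infty)$ are finite in both directions, and $\rmin(\pi)\le\wt R_{\min}(\pi)$ for all $\pi$ sufficiently close to $0$ or $1$.
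If $\Mt$ is pure, the condition holds for every $\M$.
It places no limit on the number of crossings.

\begin{restatable}{theorem}{catalyst}\label{thm:catalyst}
Under the tail condition, the following are equivalent:
\begin{enumerate}
\item $\M_p\ge_{\mathrm R}\Mt_p$ for every $p\in(0,1]$;
\item for every $\theta\in(0,1)$ there is a pure mechanism $\K$ such that $(\M_p)^{\otimes N}\otimes\K\succeq(\Mt_{\theta p})^{\otimes N}$ for all $p\in(0,1]$ and $N\ge1$;
\item for every $\theta\in(0,1)$ there is a pure mechanism $\K$ such that
\[
\Sc[\M]\otimes\K\ \succeq\ \Sc[\Mt_\theta]\otimes\K\qquad\text{for every scheme }\Sc .
\]
\end{enumerate}
In this case there is a finite $c=c(\M,\Mt,\theta)$ such that, for all $\Sc$, $\eps$ and $\delta$, if $\Sc[\M]$ is $(\eps,\delta)$-DP, then $\Sc[\Mt_\theta]$ is $(\eps+c,\delta)$-DP.
\end{restatable}

The proof takes for $\K$ a mechanism whose privacy loss density is a tilted power of a cosine.
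Composition with $\K$ averages the difference between the two gain functions against a weight.
For every rate and every $\eps$, this weight is either close to one of those in \eqref{eq:gamma}, or so steep that the region where $\Mt$ is worse does not matter.

Clause (1) concerns a single step, and clause (2) concerns the Poisson sampling of DP-SGD.
Clause (3) holds for schemes of any length and dependence structure, with the same $\K$.
An analysis of a complicated scheme for one mechanism can therefore be reused for the other, with no change in $\delta$.

\subsection{Emergent Blackwell Dominance}
If the system contains sufficiently many independent Poisson steps, these absorb the one-time cost.

\begin{restatable}{corollary}{emergent}\label{cor:emergent}
Let $\Mt$ be pure and let clause (1) of Theorem~\ref{thm:catalyst} hold.
For every $\theta\in(0,1)$ and $p\in(0,1]$ there is an $N^*$ such that, for all $N\ge N^*$ and every scheme $\Sc$,
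\[
(\M_p)^{\otimes N}\otimes\Sc[\M]\ \succeq\ (\Mt_{\theta p})^{\otimes N}\otimes\Sc[\Mt_\theta].
\]
\end{restatable}

The threshold $N^*$ does not depend on $\Sc$.
After $N^*$ steps the regret is exactly zero, and no further scheme composed with these steps can make it positive.

\section{Emergent Non-Privacy}

\subsection{The Threshold for Maximal Regret}
When the R\'enyi divergences are not ordered, one may still hope to exclude the worst outcome, $\Delta^*=\frac12$.
This depends on the \emph{KL curve}
\[
\kappa(p)=\mathsf D_1\big((1-p)P+pQ\,\|\,P\big)=p^2\,\Gamma(p,1),\qquad p\in(0,1].
\]

\begin{restatable}{theorem}{klthreshold}\label{thm:kl}
Let $\M$ and $\Mt$ be any two mechanisms.
\begin{enumerate}
\item If $\wt\kappa(p)>\kappa(p)$ for some $p$, then there are rates $q_N$ and integers $m_N$ such that the schemes
$\Sc_N[\M]=\big(((\M_p)^{\otimes N})_{q_N}\big)^{\otimes m_N}$ satisfy
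\[
\Adv(\Sc_N[\M])\to0\qquad\text{and}\qquad\Adv(\Sc_N[\Mt])\to1 .
\]
In particular, $\Delta^*(\M\|\Mt)=\frac12$.
\item If $\wt\kappa(p)<\kappa(p)$ for all $p\in(0,1]$ and $\wt\chi^2<\chi^2\le\infty$, then there is a finite $C$ such that
\[
1-\Adv(\Sc[\Mt])^2\ \ge\ \big(1-\Adv(\Sc[\M])\big)^{C}\qquad\text{for every scheme }\Sc .
\]
In particular, $\Delta^*(\M\|\Mt)<\frac12$.
\item If $\wt\chi^2<\infty$, then $\Delta^*(\M\|\Mt_\theta)<\frac12$ for all $\theta\in(0,1)$ if and only if $\wt\kappa\le\kappa$ on $(0,1]$.
\end{enumerate}
\end{restatable}

The scheme in (1) is an ensemble of $m_N$ training runs, each performed on its own random subsample of the data.
We choose $\log(1/q_N)$ between the typical privacy losses of one run under the two mechanisms.
The outer sampling then hides a run of $\M$ but fails to hide a run of $\Mt$.
For (2), compactness moves the strict inequality from the order $1$ to some order $t<1$, where Lemma~\ref{lem:replacement} applies.

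The KL divergence is an average-case quantity, yet it decides this worst-case question.
Under (2), we have $\Adv(\Sc[\Mt])\le(C\,\Adv(\Sc[\M]))^{1/2}$, so negligible leakage remains negligible in every scheme.
Under (1), a system which is $(0,\delta)$-DP for an arbitrarily small $\delta$ can lose essentially all protection.

\subsection{Consequences for Privacy Summaries}
A finite KL curve determines its mechanism, so no difference between two such mechanisms is too small to be amplified.

\begin{restatable}{corollary}{summary}\label{cor:summary}
Consider the mechanisms with $\mathsf D_1(Q\|P)<\infty$.
\begin{enumerate}
\item If $\M\ne\Mt$, then $\Delta^*(\M\|\Mt)=\frac12$ or $\Delta^*(\Mt\|\M)=\frac12$.
\item Let $F$ map these mechanisms to any metric space and be uniformly continuous for $\Delta^{\leftrightarrow}$.
Suppose that $F(\M)=F(\Mt)$ implies $F(\M\otimes\K)=F(\Mt\otimes\K)$ and $F(\M_p)=F(\Mt_p)$ for all $\K$ and $p$.
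Then $F$ is constant or injective.
\end{enumerate}
\end{restatable}

Part (1) applies to any two DP-SGD configurations with different profiles, however many calibration points they share.
Part (2) places no restriction on the dimension of the summary $F$.

\section{Examples}

\mypar{Gaussian versus Laplace Noise}
\citet{kaissis2024} compared the Gaussian mechanism ($\sigma=1$) with the Laplace mechanism ($b=1$) at unit sensitivity.
They found $\Delta(\Gauss\|\Lap)=0.005$ and $\Delta(\Lap\|\Gauss)=0.034$.
Both regrets are small, but across schemes the two replacements behave very differently.

\begin{restatable}{proposition}{gausslap}\label{prop:gausslap}
For every scheme $\Sc$, we have $\Sc[\Gauss]\otimes\Gauss\succeq\Sc[\Lap]\otimes\Gauss$.
In the other direction, $\Delta^*(\Lap\|\Gauss)=\frac12$.
\end{restatable}

Switching every step to Laplace noise thus costs at most one additional Gaussian release.
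In this example the catalyst is explicit and no additional subsampling is needed.

\mypar{Dominance under Composition Can Be Reversed}
It is not enough to check the rate $p=1$.

\begin{restatable}{proposition}{reversal}\label{prop:reversal}
For every $\eta>0$ there are pure mechanisms with $\Delta^{\leftrightarrow}(\M\|\Mt)<\eta$ and $\M^{\otimes N}\succeq\Mt^{\otimes N}$ for all large $N$, for which nevertheless $\Delta^*(\M\|\Mt)=\frac12$.
\end{restatable}

\section{Discussion and Conclusion}
The effect of replacing one mechanism by another, across all participation schemes, is governed by single subsampled steps.
Under our tail and moment conditions, and up to a small additional subsampling, their R\'enyi divergences decide whether the cost is paid only once, and their KL divergences decide whether all privacy can be lost.
An analyst who does not know how a mechanism will be embedded should therefore compare candidates at all sampling rates.

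Our results have limits.
The constants $c$, $C$ and $N^*$ come from compactness and may be large, and the ensembles in Theorem~\ref{thm:kl} are exponentially large in $N$.
We do not determine whether $\Delta^*<\frac12$ without additional subsampling when $\wt\kappa\le\kappa$ but the curves touch or the $\chi^2$-divergences agree.
We compare dominating pairs, and a particular algorithm may leak less than its pair.
Noise which is correlated across steps is not covered.

\section*{Impact Statement}
This work identifies conditions under which a privacy analysis can be reused after a change of mechanism, and cases in which such reuse is unsafe.
The negative results are worst-case constructions and do not describe an attack on a deployed system.

\newpage
\appendix
\section*{Appendix}

\section{Extended Background}\label{app:background}

\paragraph{Adaptive Algorithms}
Suppose that $I$ is independent of the participation of all other records, and condition on the latter.
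Suppose also that, for every history, the output distributions of step $i$ without and with the record are dominated by $(P_i,Q_i)$.
Blackwell's theorem gives a post-processing for each step, which depends on the history but not on $I$.
Applying these in turn shows that $\Sc[\M]$ dominates the transcript.
\citet{feldman2025} use this reduction for random allocation.
Our proofs concern only the pairs $\Sc[\M]$.

\paragraph{The Gain Function}
The function $\Psi$ is continuous and determines the mechanism.
It equals $\E(y-L)_+$ for $y\le1$ and $\E(L-y)_+$ for $y\ge1$.
Hence $0\le\Psi(y)\le\min\{1,y\}$, and $\Psi(y)>0$ exactly when $\operatorname{ess\,inf}L<y<\operatorname{ess\,sup}L$.
For convex $g\in C^2(0,\infty)$, Taylor's formula at $1$ and Tonelli's theorem give
\begin{equation}\label{eq:taylor}
\E g(L_p)-g(1)=p^2\int_0^\infty g''(1-p+py)\,\Psi(y)\rd y,\qquad p\in(0,1].
\end{equation}
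It follows that
\[
p^2\,\Gamma(p,t)=\frac{\E L_p^t-1}{t(t-1)}\qquad(t\ne0,1),
\]
while $t=1$ gives $\E L_p\log L_p$ and $t=0$ gives $-\E\log L_p$.
Also $\Gamma(0,t)=\chi^2/2$.
The two R\'enyi divergences of $\M_p$ of order $t>0$ are therefore strictly increasing functions of $\Gamma(p,t)$ and $\Gamma(p,1-t)$, respectively.
By convexity of $z\mapsto(z-y)_+$, the gain function $\Psi_\theta$ of $\M_\theta$ satisfies
\begin{equation}\label{eq:slack}
\Psi_\theta\le\theta\,\Psi .
\end{equation}

\paragraph{Advantage and Affinity}
The affinity $\rho=\E\sqrt L$ is multiplicative under composition.
We use the standard bounds
\begin{equation}\label{eq:affinity}
1-\rho\le\Adv\le\sqrt{1-\rho^2}.
\end{equation}
Since $1-\Adv=\E\min\{1,L\}$, we also have $\rmin(\frac12)=\frac12(1-\Adv)$ and
\begin{equation}\label{eq:bayesadv}
\min\{\pi,1-\pi\}\,(1-\Adv)\le\rmin(\pi)\le1-\Adv .
\end{equation}

\paragraph{Dominance under Composition}
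Let $\RR_c$ be binary randomised response with privacy loss $\pm c$.
It dominates every $(c,0)$-DP mechanism \citep{kairouz2015}.

\begin{fact}\label{fact:power}
If $\A\ne\mpp$ and $\K$ is pure, then $\A^{\otimes j}\succeq\K$ for all large $j$.
\end{fact}

Indeed, $\Adv(\A^{\otimes j})\to1$ by \eqref{eq:affinity}.
For any $c$, some test therefore eventually has both errors below $1/(1+\re^c)$, which gives $\A^{\otimes j}\succeq\RR_c$.

\begin{fact}[{\citealp[Theorem 1]{mu2021}}]\label{fact:mu}
Let $\A$ and $\B$ be pure.
If the R\'enyi divergences of all orders $t\in[\frac12,\infty]$, in both directions, are strictly larger for $\A$ than for $\B$, then $\A^{\otimes N}\succeq\B^{\otimes N}$ for all large $N$.
\end{fact}

Strictness at $t=\infty$ supplies the genericity assumed in that theorem, and orders below $\frac12$ follow by exchanging the directions.

\section{Proofs}\label{app:proofs}

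\replacement*
\begin{proof}
Let $g$ be continuous with at most linear growth, and suppose that
\begin{equation}\label{eq:onestep}
\E g(cL_p)\ge\E g(c\wt L_p)\qquad\text{for all }c>0,\ p\in(0,1].
\end{equation}
Under the null distribution, $L_1,\dots,L_n$ are independent.
Given all of them except $L_i$, the variable $\E_I\prod_{j\in I}L_j$ equals $a+bL_i$, where $a,b\ge0$ and $a+b>0$.
This is $c(1-p+pL_i)$ with $c=a+b$ and $p=b/c$.
By \eqref{eq:onestep}, changing step $i$ from $\M$ to $\Mt$ does not increase the expectation of $g$, whatever the other steps hold.
Changing all open steps in turn gives $\E g(Z)\ge\E g(\wt Z)$.

For (1), take $g(z)=\E(zL_\K-\re^\eps)_+$.
Then $\E g(cL_p)$ is $c$ times the profile of $\M_p\otimes\K$ at $\eps-\log c$, so \eqref{eq:onestep} holds.
Moreover, $\E g(Z)$ is the profile of $\Sc[\M]\otimes\K$ at $\eps$.
For (2), take $g(z)=-z^t$.
\end{proof}

The next lemma is the main step towards Theorem~\ref{thm:catalyst}.
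For $y>0$, put
\[
\ell_p(y)=\frac{\log(1-p+py)}{p}\quad(0<p\le1),\qquad\ell_0(y)=y-1 .
\]
This function is jointly continuous, strictly increasing in $y$ and non-increasing in $p$.
For $T\ge1$, put
\[
w_T(x)=\re^{-3x/2}\cos^T(x/T)\quad\text{if }|x|<\pi T/2,\qquad w_T(x)=0\quad\text{otherwise},
\]
where $\pi$ denotes the circle constant.

\begin{alemma}\label{lem:kernel}
Let $D:(0,\infty)\to[-1,1]$ be continuous, and suppose that:
\begin{enumerate}
\item[(i)] $D\ge0$ outside an interval $[l,u]\subset(0,\infty)$, and $D$ is positive at some point of $(0,l)$ and at some point of $(u,\infty)$;
\item[(ii)] $\int_0^\infty\re^{s\ell_p(y)}D(y)\rd y\in(0,\infty]$ for all $p\in[0,1]$ and $s\in\R$.
\end{enumerate}
Then there is a $T$ such that $\int_0^\infty w_T(x+p\ell_p(y))\,D(y)\rd y\ge0$ for all $x\in\R$ and $p\in(0,1]$.
\end{alemma}

\begin{proof}
\emph{Steep weights.}
Choose compact intervals $J_-\subset(0,l)$ and $J_+\subset(u,\infty)$ of positive length on which $D>0$.
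By compactness there is a $\gamma>0$ such that, for all $p\in[0,1]$,
\[
\ell_p\ge\ell_p(u)+\gamma\ \text{ on }J_+,\qquad\ell_p\le\ell_p(l)-\gamma\ \text{ on }J_- .
\]
Fix $B>0$ with $\re^{B\gamma}\int_{J_\pm}D\ge u-l$ for both signs.
Let $J$ be a compact subinterval of $(0,\infty)$ containing $J_-\cup J_+$.
If $W\ge0$ and $\re^{-Bv}W(v)$ is non-decreasing on $\ell_p(J)$, then
\[
\int_{J_+}W(\ell_p)\,D\ \ge\ (u-l)\,W(\ell_p(u))\ \ge\ \int_l^uW(\ell_p)\,|D| ,
\]
and so $\int_JW(\ell_p)D\ge0$.
Using $J_-$, the same conclusion holds if $\re^{Bv}W(v)$ is non-increasing.

\emph{Choice of $J$.}
The functions $G_J(p,s)=\int_J\re^{s\ell_p}D$ are continuous.
As $J$ grows to $(0,\infty)$, they increase to a limit which is positive by (ii).
By compactness we can fix $J$ and $\gamma'>0$ such that $G_J\ge\gamma'$ on $[0,1]\times[-B,B]$.
Fix $\Lambda$ with $\ell_p(J)\subset[-\Lambda,\Lambda]$ for all $p$.
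Choose $T\ge\max\{1,4\Lambda(B+2)\}$ so large that
\[
\xi=8\Lambda^2(B+2)^2/T\qquad\text{satisfies}\qquad\xi\,\re^{B\Lambda}|J|<\gamma' .
\]

Now fix $x$ and $p$, and let $W(v)=w_T(x+pv)$.
Since $D\ge0$ outside $J$, it suffices to show $\int_JW(\ell_p)D\ge0$.
On the bounded open interval $O=\{W>0\}$, the function $U=-\log W$ satisfies
\[
U'(v)=p\Big(\frac32+\tan\frac{x+pv}{T}\Big),\qquad
0\le U''=\frac{p^2+(U'-3p/2)^2}{T}\le\frac{(|U'|+2)^2}{T}.
\]
Moreover, $U'$ tends to $-\infty$ at the left end of $O$ and to $+\infty$ at the right end.

\emph{Case 1: $|U'(v_0)|\le B$ for some $v_0\in O\cap[-\Lambda,\Lambda]$.}
The function $1/(|U'|+2)$ is $(1/T)$-Lipschitz on $O$ and tends to zero at both ends.
Within distance $2\Lambda$ of $v_0$, it is at least $1/(2(B+2))$.
Hence $[-\Lambda,\Lambda]\subset O$, and $U''\le4(B+2)^2/T$ on $[-\Lambda,\Lambda]$.
On this interval, Taylor's formula gives $W(v)=c_0\,\re^{sv}\re^{-r(v)}$ with $c_0>0$, $s=-U'(v_0)\in[-B,B]$ and $0\le r\le\xi$.
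Therefore
\[
\int_JW(\ell_p)\,D\ \ge\ c_0\big(G_J(p,s)-\xi\,\re^{B\Lambda}|J|\big)>0 .
\]

\emph{Case 2: there is no such $v_0$.}
If $O\cap[-\Lambda,\Lambda]$ is empty, the integral vanishes.
Otherwise, by continuity, either $U'<-B$ throughout this set or $U'>B$ throughout it.
In the first case the set contains $\Lambda$, since $U'\to+\infty$ at the right end of $O$.
Then $\re^{-Bv}W(v)$ is non-decreasing on all of $[-\Lambda,\Lambda]$.
In the second case $\re^{Bv}W(v)$ is non-increasing there, for the same reason.
The bound for steep weights applies in both cases.
\end{proof}

\catalyst*
\begin{proof}
\textbf{(3) $\Rightarrow$ (2):}
Take the scheme with $N$ independent Poisson steps at rate $p$, and discard $\K$ on the right-hand side.

\textbf{(2) $\Rightarrow$ (1):}
R\'enyi divergences are additive, monotone under $\succeq$, and finite for $\K$.
Dividing by $N$ and letting $N\to\infty$ gives $\M_p\ge_{\mathrm R}\Mt_{\theta p}$, that is, $\Gamma(p,t)\ge\theta^2\,\wt\Gamma(\theta p,t)$ for all $t$.
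Let $\theta\to1$ and apply Fatou's lemma in \eqref{eq:gamma}.

\textbf{(1) $\Rightarrow$ (3):}
Put $D=\Psi-\wt\Psi$ and $D_\theta=\Psi-\wt\Psi_\theta$.
By \eqref{eq:slack},
\begin{equation}\label{eq:dtheta}
D_\theta\ge D+(1-\theta)\wt\Psi .
\end{equation}
If $D_\theta\ge0$ everywhere, then $\M\succeq\Mt_\theta$.
Subsampling preserves this relation, so Lemma~\ref{lem:replacement} applies with $\K=\mpp$.
Otherwise $\Mt\ne\mpp$, and we let $[l,u]$ be the smallest closed interval containing $\{D_\theta<0\}$.
By the tail condition, $D\ge0$ near $0$ and near $\infty$, so $[l,u]\subset(0,\infty)$.
We verify the hypotheses of Lemma~\ref{lem:kernel} for $D_\theta$.

\emph{Hypothesis (ii).}
For $p>0$ and $t=2+s/p$, clause (1) and the finiteness of $\wt\Gamma$ give
\begin{equation}\label{eq:weak}
\int_0^\infty\re^{s\ell_p}D=\Gamma(p,t)-\wt\Gamma(p,t)\ge0 .
\end{equation}
The integral is also non-negative at $p=0$.
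To see this, let $p\downarrow0$.
The contribution of the negative part of $D$ converges, because that part has compact support in $(0,\infty)$.
For $s\ge0$, the contribution of the positive part is at most its value at $p=0$, since $\ell_p\le\ell_0$.
For $s<0$, it converges by dominated convergence, since $\re^{s\ell_p}$ decreases as $p\downarrow0$ and is integrable once $p<\min\{1,|s|\}$.
As $\wt\Psi$ is not identically zero, \eqref{eq:dtheta} now yields (ii).

\emph{Hypothesis (i).}
Let $\bar u=\operatorname{ess\,sup}\wt L>1$.
If $\bar u=\infty$, then $\wt\Psi>0$ on $[1,\infty)$, so $D_\theta(y)>0$ for large $y$ by \eqref{eq:dtheta}.
If $\bar u<\infty$, put $u_\theta=1+\theta(\bar u-1)<\bar u$.
On $[u_\theta,\infty)$ we have $D_\theta=\Psi\ge0$, so $u\le u_\theta$.
Suppose that $\Psi$ vanished on $(u_\theta,\infty)$.
Then $D=-\wt\Psi$ there, and this is negative on $(u_\theta,\bar u)$.
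Hence $\int y^sD(y)\rd y<0$ for large $s$, which contradicts \eqref{eq:weak} at $p=1$.
So $D_\theta$ is positive at some point of $(u,\infty)$.
The same argument, with $\operatorname{ess\,inf}\wt L$ and $s\to-\infty$, gives a point of $(0,l)$.

\emph{The catalyst.}
Take $T$ from Lemma~\ref{lem:kernel}.
Let $\K$ be the pair of densities on $|x|<\pi T/2$ proportional to
\[
\re^{-x/2}\cos^T(x/T)\qquad\text{and}\qquad\re^{x/2}\cos^T(x/T).
\]
The two normalising constants agree by symmetry, so $L_\K=\re^x$ and $\K$ is $(\pi T/2,0)$-DP.
For $g(z)=\E(zL_\K-\re^\eps)_+$ we have $g'(z)=Q_\K(x>\eps-\log z)$.
Thus $g''(z)$ is a positive constant times $w_T(\log z-\eps)$.
By \eqref{eq:taylor}, the difference between the profiles of $\M_p\otimes\K$ and $(\Mt_\theta)_p\otimes\K$ at $\eps$ is a positive multiple of
\[
\int_0^\infty w_T\big(p\ell_p(y)-\eps\big)\,D_\theta(y)\rd y\ \ge\ 0 .
\]
This holds for all $\eps$ and $p$, so Lemma~\ref{lem:replacement} gives (3).

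Finally, let $\K$ in (3) be $(c,0)$-DP.
If $\Sc[\M]$ is $(\eps,\delta)$-DP, then $\Sc[\M]\otimes\K$ is $(\eps+c,\delta)$-DP by basic composition, and it dominates $\Sc[\Mt_\theta]$.
\end{proof}

\emergent*
\begin{proof}
We may assume $\Mt\ne\mpp$, and then $\M\ne\mpp$ by clause (1).
Fix $\theta'\in(\theta,1)$, and let $\K$ be given by Theorem~\ref{thm:catalyst}(3) for $\theta'$.
Put $\A=\M_p$, $\B'=\Mt_{\theta'p}$ and $\B=\Mt_{\theta p}$.
By Fact~\ref{fact:power}, $\A^{\otimes j}\succeq\K$ for some $j$.

The R\'enyi divergences of $\B'$ and $\B$ are continuous in $t\in[\frac12,\infty]$.
They are strictly larger for $\B'$: at finite orders by \eqref{eq:slack}, and at $t=\infty$ because subsampling moves both ends of the range of the likelihood ratio towards $1$.
All gaps therefore exceed some $\gamma>0$, and Fact~\ref{fact:mu} applies to $\B'$ and $\B\otimes\RR_\gamma$.
Together with Fact~\ref{fact:power}, this gives, for all large $n$,
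\[
(\B')^{\otimes n}\succeq\B^{\otimes n}\otimes\RR_\gamma^{\otimes n}\succeq\B^{\otimes(n+j)} .
\]
Adding $n$ independent Poisson steps to $\Sc$ produces another scheme.
Hence, for these $n$ and every $\Sc$,
\[
\A^{\otimes(n+j)}\otimes\Sc[\M]
\succeq\K\otimes\A^{\otimes n}\otimes\Sc[\M]
\succeq(\B')^{\otimes n}\otimes\Sc[\Mt_{\theta'}]
\succeq\B^{\otimes(n+j)}\otimes\Sc[\Mt_\theta].
\]
The last step uses $\Sc[\Mt_{\theta'}]\succeq\Sc[\Mt_\theta]$, which follows from \eqref{eq:slack} and Lemma~\ref{lem:replacement} with $\K=\mpp$.
\end{proof}

\klthreshold*
\begin{proof}
\textbf{(1):}
Choose $\kappa(p)<r_1<r<r_2<\wt\kappa(p)$ and put $q=q_N=\re^{-Nr}$.
Let $Y$ and $\wt Y$ be the likelihood ratios of $(\M_p)^{\otimes N}$ and $(\Mt_p)^{\otimes N}$.
Under the alternative distributions, their logarithms are sums of $N$ i.i.d.\ terms.
These terms have integrable negative parts and means $\kappa(p)$ and $\wt\kappa(p)\le\infty$.
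By the law of large numbers,
\[
\alpha_N=\E\big[Y;\,Y>\re^{Nr_1}\big]\to0,\qquad
\beta_N=\E\big[\wt Y;\,\wt Y>\re^{Nr_2}\big]\to1 .
\]
Define
\[
h=1-\E\sqrt{1-q+qY}=\tfrac12\,\E\big(\sqrt{1-q+qY}-1\big)^2,
\]
and define $\wt h$ in the same way.
We use $(\sqrt{1+x}-1)^2\le\min\{x^2,|x|\}$ and split the expectation at $Y=\re^{Nr_1}>1$.
This gives
\[
h\le\tfrac12q^2(1+\re^{Nr_1})+\tfrac12q\alpha_N\le q\,a_N,\qquad\text{where }a_N=\re^{-N(r-r_1)}+\alpha_N\to0 .
\]
On the event $\wt Y>\re^{Nr_2}$, the number $z=1-q+q\wt Y$ is at least $4$ for large $N$.
There, $(\sqrt z-1)^2\ge z/4\ge q\wt Y/4$, and so $\wt h\ge q\beta_N/8$.

Take $m_N=\lceil a_N^{-1/2}/q\rceil$.
Then $m_Nh\to0$ and $m_N\wt h\to\infty$.
The affinities of $\Sc_N[\M]$ and $\Sc_N[\Mt]$ are $(1-h)^{m_N}\to1$ and $(1-\wt h)^{m_N}\to0$.
The claim about advantages follows from \eqref{eq:affinity}.
Evaluating the Bayes errors at the prior $\frac12$ gives $\Delta^*=\frac12$.

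\textbf{(2):}
On $[0,1]\times[\frac12,1]$, the function $\Gamma$ is lower semicontinuous by Fatou's lemma.
The function $\wt\Gamma$ is continuous there by dominated convergence.
Indeed, its integrand is at most $\max\{1,y^{-3/2}\}\wt\Psi(y)$, and we have $\wt\Psi(y)\le y$ and $\int\wt\Psi=\wt\chi^2/2<\infty$.
The set $\{\Gamma>\wt\Gamma\}$ is therefore relatively open, and by hypothesis it contains $[0,1]\times\{1\}$.
By compactness it contains $[0,1]\times\{t\}$ for some $t\in[\frac12,1)$.

For this $t$ we have $\E L_p^t\le\E\wt L_p^t$ at every rate.
Fix a scheme and write $A=\Adv(\Sc[\M])$ and $\wt A=\Adv(\Sc[\Mt])$.
Lemma~\ref{lem:replacement}, H\"older's inequality and \eqref{eq:affinity} give
\[
1-A=\E\min\{1,Z\}\le\E Z^t\le\E\wt Z^t\le\big(\E\wt Z^{1/2}\big)^{2(1-t)}\le(1-\wt A^2)^{1-t}.
\]
This is the stated bound with $C=1/(1-t)$.
By \eqref{eq:bayesadv} and $\rmin(\pi)\le\min\{\pi,1-\pi\}$, the regret in this scheme is at most $\min\{1-A,\wt A/2\}$.
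If $A\ge\frac23$, it is at most $\frac13$.
Otherwise it is at most $\frac12\sqrt{1-3^{-C}}$.
Hence $\Delta^*<\frac12$.

\textbf{(3):}
The KL curve of $\Mt_\theta$ is $p\mapsto\wt\kappa(\theta p)$, and $\wt\kappa$ is finite and continuous.
If $\wt\kappa(p)>\kappa(p)$ for some $p$, then (1) applies to $\Mt_\theta$ for $\theta$ close to $1$.
Conversely, let $\wt\kappa\le\kappa$, and exclude the trivial case $\Mt=\mpp$.
Then $\wt\chi^2\le\chi^2$: this is clear if $\chi^2=\infty$, and otherwise follows from the continuity of $\Gamma(p,1)$ and $\wt\Gamma(p,1)$ at $p=0$.
By \eqref{eq:slack}, all these inequalities become strict for $\Mt_\theta$, and (2) applies.
\end{proof}

\summary*
\begin{proof}
\textbf{(1):}
By \eqref{eq:slack}, $\kappa$ is finite on $(0,1]$.
With $a=(1-p)/p$, we have $\kappa(p)/p=\int_0^\infty\Psi(y)/(a+y)\rd y$.
A measure on $(0,\infty)$ is determined by its Stieltjes transform on $a>0$ when this is finite.
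So $\kappa=\wt\kappa$ would imply $\M=\Mt$.
Theorem~\ref{thm:kl}(1) thus applies in at least one direction.

\textbf{(2):}
Suppose that $F(\M)=F(\Mt)$ with $\M\ne\Mt$.
Using the two rules, and exchanging one factor at a time, we obtain $F(\Sc_N[\M])=F(\Sc_N[\Mt])$ for the schemes of Theorem~\ref{thm:kl}(1).
So there are $\A_N,\B_N$ with $F(\A_N)=F(\B_N)$, $\Adv(\A_N)\to0$ and $\Adv(\B_N)\to1$.
For any $\K$, we have $F(\K\otimes\A_N)=F(\K\otimes\B_N)$.
The Bayes error changes by at most the total variation distance when $Q$ is changed, and it is bounded by \eqref{eq:bayesadv}.
Therefore
\[
\Delta^{\leftrightarrow}(\K\,\|\,\K\otimes\A_N)\le\Adv(\A_N),\qquad
\Delta^{\leftrightarrow}(\K\otimes\B_N\,\|\,\B_N)\le1-\Adv(\B_N).
\]
Uniform continuity gives $F(\B_N)\to F(\K)$.
The sequence does not depend on $\K$, so $F$ is constant.
\end{proof}

\gausslap*
\begin{proof}
The KL divergences of $\Gauss$ and $\Lap$ are $\frac12$ and $\re^{-1}$, so the second claim follows from Theorem~\ref{thm:kl}(1).

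For the first claim, let $D=\Psi_{\Gauss}-\Psi_{\Lap}$, and let $\Phi$ be the standard normal distribution function.
For $|x|\ge1$ we have $D(\re^x)=\Psi_{\Gauss}(\re^x)\ge0$.
For $|x|\le1$,
\[
D(\re^x)=\re^{x/2}\big(\re^{-1/2}-H(x)\big),\qquad
H(x)=\re^{-x/2}\Phi(x-\tfrac12)+\re^{x/2}\Phi(-x-\tfrac12).
\]
Up to a constant, $H$ is the convolution of $\re^{-|x|/2}$ with the standard normal density, so it is even and decreasing in $|x|$.
We have
\[
H(0)<0.61708,\qquad H(0.35)<0.6052,\qquad H(0.7)<0.5715,\qquad\re^{-1/2}>0.60653 .
\]
Thus $D\ge0$ outside $V=[\re^{-0.35},\re^{0.35}]$, and $D(y)\ge-0.01055\sqrt y$ on $V$.
The negative part of $D$ has total integral less than $0.0078$, of which less than $0.0049$ lies in $[1,\infty)$.
For $y=\re^x\le1$,
\[
\int_0^y\Psi_{\Gauss}=\tfrac12\Big(y^2\Phi(x+\tfrac12)-2y\,\Phi(x-\tfrac12)+\re\,\Phi(x-\tfrac32)\Big),
\]
and $\Psi_{\Lap}(y)=y-\sqrt{y/\re}$ on $[1/\re,1]$.
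Hence $\int_{1/\re}^1D=0.12799\ldots-0.00474\ldots-0.11820\ldots>0.0050$.
On $[1/\re,1]$, the function $D$ changes sign once, from positive to negative.
It follows that
\begin{equation}\label{eq:partial}
\int_{1/\re}^yD\ge0\qquad\text{for all }y\ge1/\re .
\end{equation}

Let $\K=\Gauss$ and $g(z)=\E(zL_\K-\re^\eps)_+$.
Then $g''(z)$ is proportional to $\exp(-\frac12(\log z-\eps+\frac32)^2)$.
By \eqref{eq:taylor} and Lemma~\ref{lem:replacement}, it suffices to show $\int WD\ge0$ for all weights
\[
W(y)=\exp\Big(-\tfrac12\log^2\frac{y+a}{y_0+a}\Big),\qquad a\ge0,\quad y_0>-a .
\]
If $y_0\le1/\re$, then $W$ decreases on $[1/\re,\infty)$, and the claim follows from \eqref{eq:partial}.

Now let $y_0>1/\re$.
For $y\ge\re^{0.35}$,
\[
W(y)\ge\exp\big(-\tfrac12(1+\log y)^2\big)\max_VW .
\]
For $y\le y_0$ this holds because $W$ increases up to $y_0$.
For $y>y_0$ it holds because $W\le1$ and $(y+a)/(y_0+a)\le\re y$.
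The function $D$ increases on $[\re^{0.7},\re]$, where it exceeds $0.049$.
It decreases on $[\re,\re^{1.3}]$, where it is at least $\Phi(-0.8)-\re^{1.3}\Phi(-1.8)>0.079$.
These intervals have lengths above $0.70$ and $0.95$, and the exponential factor exceeds $0.135$ and $0.07$ on them, respectively.
Therefore
\[
\frac{\int WD}{\max_VW}\ \ge\ 0.70\cdot0.049\cdot0.135+0.95\cdot0.079\cdot0.07-0.0078\ >\ 0 .\qedhere
\]
\end{proof}

\reversal*
\begin{proof}
Let $\varphi$ be a smooth probability density supported in $[1,1.01]$, and put $\varphi_a(y)=\varphi(y/a)/a$.
Define $D=\frac14\varphi_{1/20}-\varphi_1+2\varphi_{20}$.
For every real $s$,
\[
\int y^sD(y)\rd y=\Big(\tfrac14\,20^{-s}-1+2\cdot20^{s}\Big)\int y^s\varphi(y)\rd y>0,
\]
because the first factor is at least $\sqrt2-1$.
On the other hand,
\[
\int\frac{D(y)}{1+y}\rd y\le\frac14-\frac1{2.01}+\frac2{21}<0 .
\]

Let $\wt L$ have mean $1$ and a density $f$ which is supported on $[1/40,40]$ and bounded away from zero there.
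For small $\gamma>0$, the function $f+\gamma D''$ is another such density.
It defines a pure mechanism $\M'$ with gain function $\wt\Psi+\gamma D$.
By \eqref{eq:gamma}, all R\'enyi divergences of finite order, in both directions, are strictly larger for $\M'$ than for $\Mt$.
However, the KL curve of $\M'$ is strictly smaller at $p=\frac12$.

Put $\M=\M'\otimes\RR_c$ for a small $c>0$.
The R\'enyi inequalities are now strict at $t=\infty$ as well, and the inequality at $p=\frac12$ persists by continuity.
Fact~\ref{fact:mu} gives $\M^{\otimes N}\succeq\Mt^{\otimes N}$ for all large $N$, while Theorem~\ref{thm:kl}(1) gives $\Delta^*(\M\|\Mt)=\frac12$.
Finally, $\Delta^{\leftrightarrow}(\M\|\Mt)\to0$ as $\gamma,c\to0$.
\end{proof}

\end{document}
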